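\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fc}{F_{\mathrm{CERM}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof of SCENT for\\
Compositional Entropic Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence of {\bf SCENT}, the stochastic algorithm of
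\citet{wei2026} for {\bf compositional entropic risk minimization}. The difficulty in
its analysis is that the dual update is implicit, so the new dual iterate is correlated
with the sample that produced it. We show that two applications of $\log x\le x-1$
reduce this difficulty to {\bf one covariance}, which has an explicit formula. As a
result, (i) we prove the $O(1/\sqrt T)$ bound of Wei et al., with the same constants,
from one scalar lemma whose proof has three displayed lines; (ii) we allow any
initialization of the dual variable and sharpen the constant; and (iii) we extend the
bound to the variant in which the primal and dual updates share a sample.
\end{abstract}

\section{Introduction}

Compositional entropic risk minimization (CERM) is the problem
\begin{equation}\label{eq:cerm}
\min_{\w\in\W}\Fc(\w):=\frac1n\sum_{i=1}^n f_i(\w),
\qquad f_i(\w):=\log\E_{\zeta\sim\PP_i}e^{s_i(\w;\zeta)},
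\end{equation}
where $\W\subset\R^d$ is closed and convex and $s_i(\w;\zeta)$ is a random score. One
example is softmax regression with many classes, where $\zeta$ is a random class.
Another is partial AUC maximization, where $\zeta$ is a random negative example.

Because of the logarithm, replacing the expectation by a sample gives a biased gradient.
SCENT \citep{wei2026} therefore keeps an estimate $\nu_i$ of each $f_i(\w)$ and updates it
by a stochastic proximal mirror descent (SPMD) step. The main theorem of that paper
(Theorem~3.6) gives an $O(1/\sqrt T)$ rate for convex scores. The central step of its
proof bounds a bias of the form
\begin{equation}\label{eq:oldbias}
\E\big[(\E Z-Z)\,e^{-\nu}(\nu-\nu_*)\big],
\end{equation}
where $Z$ is the sampled value of $e^{s_i}$, the new dual iterate $\nu$ is a function of
$Z$, and $\nu_*$ is the optimal dual value. To do so, Wei et al.\ confine the dual
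iterates to an interval, differentiate $e^{-\nu}(\nu-\nu_*)$ with respect to $Z$ to get
a Lipschitz constant, and symmetrize with an independent copy of $Z$.

Our proof never has to estimate \eqref{eq:oldbias}. We make three contributions.
\begin{itemize}
\item We give a self-contained proof of the theorem, with its original constants, for
every $n$ and every batch size. The only bias we meet is $\E[(\E Z-Z)e^{-\nu}]$, and it
is computed by subtracting two fractions. The whole proof is Appendix~\ref{app:main}.
\item We remove the restriction of the initial dual variable to the range of the scores,
on which the earlier proof relies. We also replace the length of that range, in the
constant of the theorem, by a quantity that is no larger and is zero when $n=1$.
\item We prove the same bound, with a smaller constant, when both updates use the same
sample. Wei et al.\ suggest this variant for practice but do not analyze it.
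\end{itemize}

\section{Related Works}

{\bf The original analysis.} The closest work is \citet{wei2026}, which contains the only
earlier proof of the theorem that we know. It treats \eqref{eq:cerm} as a joint
minimization over $(\w,\bnu)$, using the variational formula of \citet{bental1986}, and
bounds a primal and a dual linearized regret. The algorithm, the theorem, the closed form
\eqref{eq:q} of the dual update and the two terms of our potential function all come from
that paper. Table~\ref{tab:compare} compares the proofs. Its first two rows contain the
new idea, and the other three are economies in otherwise standard steps.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Lemma numbers refer to \citet{wei2026}.}
\label{tab:compare}
\medskip
\begin{tabular}{p{0.21\linewidth}p{0.40\linewidth}p{0.29\linewidth}}
\toprule
{\bf Task} & {\bf Wei et al.} & {\bf This paper}\\
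\midrule
Bias of the dual step & Symmetrization and a Lipschitz estimate (Lemma B.4)
 & $\log x\le x-1$ and one covariance\\
Source of $c_1-c_0$ & Invariant interval for the dual iterates (Lemmas 3.3, B.3)
 & Range of $f_i$\\
Dual progress & Three-point identity (Lemma B.5) & A tangent line\\
Block sampling & Virtual dual sequence (Lemmas 3.4, 3.5) & Conditioning on the batch\\
Objective gap & Joint convexity in $(\w,\bnu)$ (Lemma B.1) & Convexity of $f_i$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent
{\bf Stochastic proximal techniques.} Our telescoping argument is the usual one for
projected stochastic gradient descent \citep{nemirovski2009}. The tangent-line inequality
\eqref{eq:tangent} is the three-point identity of \citet{chen1993} with a nonnegative term
discarded. We also use the familiar device of comparing a noisy proximal step with its
noiseless counterpart; see, e.g., \citet{ghadimi2016}, or the analysis of Euclidean SGD in
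Appendix~D of \citet{wei2026}.

\medskip\noindent
{\bf Other methods.} Moving-average methods for general compositional problems were
analyzed by \citet{wang2017} and \citet{wang2022}. For smooth scores,
\citet{iashchinskaia2026} prove an $O(1/\sqrt T)$ rate for a different algorithm, based on
the softplus approximation of \citet{gladin2025}. \citet[Table~35]{tyurin2026} report a
machine-verified oracle complexity for CERM and compare it with that of SCENT. Their
framework certifies that some algorithm meets a given oracle budget, which is a different
statement from the one studied here. We have not examined their formal proof.

\section{The Algorithm and a Short Convergence Analysis}

Let $\varphi(\nu)=e^{-\nu}$, with Bregman divergence
$D_\varphi(\nu,\nu')=e^{-\nu}-e^{-\nu'}+e^{-\nu'}(\nu-\nu')$. For vectors, $D_\varphi$ is
summed over the coordinates. SCENT starts from $\w_1\in\W$ and $\bnu_0\in\R^n$. In iteration
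$t$ it draws a uniformly random set $\B_t\subset\{1,\dots,n\}$ of size $B$ and, for each
$i\in\B_t$, two samples $\zeta_{i,t},\zeta'_{i,t}\sim\PP_i$. All draws are fresh and
independent. It then computes
\begin{align}
\nu_{i,t}&=\argmin_{\nu}\Big\{e^{s_i(\w_t;\zeta_{i,t})-\nu}+\nu
 +\frac{D_\varphi(\nu,\nu_{i,t-1})}{\alpha_t}\Big\},&& i\in\B_t,\label{eq:dual}\\
\g_{i,t}&=e^{s_i(\w_t;\zeta'_{i,t})-\nu_{i,t}}\,\nabla s_i(\w_t;\zeta'_{i,t}),
 && i\in\B_t,\notag\\
\w_{t+1}&=\Pi_\W\Big[\w_t-\frac{\eta_t}{B}\sum_{i\in\B_t}\g_{i,t}\Big],\notag
\end{align}
where $\Pi_\W$ is the Euclidean projection, and keeps $\nu_{i,t}=\nu_{i,t-1}$ for
$i\notin\B_t$.

We work with $e^{-\nu}$ in place of $\nu$. Put $p=e^{-\nu_{i,t-1}}$, $q=e^{-\nu_{i,t}}$,
$Z=e^{s_i(\w_t;\zeta_{i,t})}$ and $a=\alpha_t$. The optimality condition of the convex
problem \eqref{eq:dual} reads
\begin{equation}\label{eq:q}
q-p=a(1-qZ),\qquad\text{that is,}\qquad q=\frac{p+a}{1+aZ}.
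\end{equation}

\subsection{Convergence Analysis}\label{sec:conv}

Let $\w_*$ be a minimizer of \eqref{eq:cerm}, and let $\nu_{i,*}=f_i(\w_*)$ be the
corresponding optimal dual values. The bound involves two variance terms:
\begin{equation}\label{eq:var}
\sigma_t^2:=\E\Big[\frac1B\sum_{i\in\B_t}\|\g_{i,t}\|_2^2\Big],\qquad
\delta_t^2:=\E\Big[\frac1n\sum_{i=1}^n e^{-\nu_{i,t-1}}
 \Var_{\zeta\sim\PP_i}\big(e^{s_i(\w_t;\zeta)}\big)\Big].
\end{equation}
These are the terms used in the proof of \citet{wei2026}, with the expectation over the
trajectory written out. Appendix~\ref{app:var} matches them with the notation printed
there. Our assumption is their Assumption~3.2.

\begin{assumption}\label{ass}
For every $i$: (i) each $s_i(\cdot;\zeta)$ is convex and differentiable;
(ii) $c_0\le s_i(\w;\zeta)\le c_1$ for all $\w\in\W$ and all $\zeta$;
(iii) $\E_\zeta\|\nabla s_i(\w_t;\zeta)\|_2^2\le G^2$ for all $t$.
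\end{assumption}

The idea of the proof can be seen on one sampled coordinate. Let $m=\E Z=e^{f_i(\w_t)}$ and
$\Delta=f_i(\w_t)-f_i(\w_*)$. With the exact normalizer, $q=1/m$, the primal step would make
progress $\Delta$ per unit of step size. With the estimated normalizer it makes progress
$m\,\E[q]\,\Delta$. The lemma below says that the dual step supplies the missing
$(1-m\,\E[q])\Delta$, up to a variance term. So we never need to show that $q$ is close to
$1/m$. Proofs are in Appendix~\ref{app:main}.

\begin{lemma}\label{lem}
Let $p,a>0$ and $\nu_*\in\R$. Let $Z$ be a random variable with mean $m$ and values in a
compact subset of $(0,\infty)$, and define $q$ by \eqref{eq:q}. Put
$K(x)=D_\varphi(\nu_*,-\log x)$ and $\Delta=\log m-\nu_*$. Then
\[
\frac{\E K(q)-K(p)}{a}\le (m\,\E[q]-1)\,\Delta+a(p+a)\max\{1-\Delta,0\}\Var(Z).
\]
\end{lemma}

The lemma avoids \eqref{eq:oldbias} by splitting the dual error at the current value $\log m$:
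\[
\nu_*-\nu_{i,t}=\log(qm)-\Delta .
\]
The first part depends on $Z$, but $\log x\le x-1$ handles it however large it is. The
second part does not depend on $Z$ and comes out of the expectation. Adding the primal step
gives the theorem.

\begin{theorem}[{Theorem 3.6 of \citealp{wei2026}}]\label{thm}
Let Assumption~\ref{ass} hold and let $\alpha,\eta,\rho>0$. Suppose that $\eta_t=\eta\alpha_t$ and
$\alpha_t=\alpha/\sqrt T\le\rho\min_i e^{-\nu_{i,t-1}}$ almost surely for $1\le t\le T$. Then
$\bar\w_T=\frac1T\sum_{t=1}^T\w_t$ satisfies
\begin{equation}\label{eq:bound}
\E\big[\Fc(\bar\w_T)-\Fc(\w_*)\big]\le
\frac{\|\w_1-\w_*\|_2^2}{2\eta\alpha\sqrt T}
+\frac{D_\varphi(\bnu_*,\bnu_0)}{\alpha B\sqrt T}+\frac{\alpha V}{\sqrt T},
\end{equation}
where $V=\frac1T\sum_{t=1}^T\big(\frac\eta2\sigma_t^2+C\delta_t^2\big)$ and
$C=(1+\rho)(1+c_1-c_0)$.
\end{theorem}

\noindent{\bf Remark:} By \eqref{eq:q}, $q$ lies between $p$ and $1/Z$. Hence every
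$e^{-\nu_{i,t}}$ is at most $M:=\max\{e^{-c_0},\max_j e^{-\nu_{j,0}}\}$, which gives
$\sigma_t^2\le M^2e^{2c_1}G^2$ and $\delta_t^2\le Me^{2c_1}$. All expectations in the proof
are therefore finite, and \eqref{eq:bound} is an $O(1/\sqrt T)$ rate for every $\bnu_0\in\R^n$.

\section{Refinements of the Convergence Bound}\label{sec:refine}

Two further results follow from the same argument. Neither is needed for
Theorem~\ref{thm}, and both are proved in Appendix~\ref{app:refine}.

\subsection{Analysis of the Constant $C$}

In the original proof, $c_1-c_0$ bounds the distance from a dual iterate to its optimal value.
In ours it only bounds how far one component can fall below its value at $\w_*$, namely
\[
H:=\max_i\Big(f_i(\w_*)-\inf_{\w\in\W}f_i(\w)\Big)\in[0,\,c_1-c_0].
\]

\begin{corollary}\label{cor}
Theorem~\ref{thm} holds with $C=(1+\rho)(1+H)$.
\end{corollary}

\noindent{\bf Remark:} If $n=1$, or more generally if the $f_i$ have a common minimizer in
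$\W$, then $H=0$ and $C=1+\rho$.

\subsection{Analysis of SCENT with Shared Samples}

Taking $\zeta'_{i,t}=\zeta_{i,t}$ halves the number of samples, but it correlates the weight
$e^{-\nu_{i,t}}$ with the gradient that it multiplies. This correlation turns out to remove
the factor $1+H$.

\begin{theorem}\label{thm:shared}
Run SCENT with $\zeta'_{i,t}=\zeta_{i,t}$, and define $\sigma_t^2,\delta_t^2$ by \eqref{eq:var}
for this run. Under the hypotheses of Theorem~\ref{thm}, the bound \eqref{eq:bound} holds with
$C=1+\rho$.
\end{theorem}

\noindent{\bf Remark:} The estimates of $\sigma_t^2$ and $\delta_t^2$ after Theorem~\ref{thm}
do not use the independence of the two samples, so the rate is again $O(1/\sqrt T)$.

\section{Conclusion and Discussion}

The convergence of SCENT on convex problems follows from one scalar inequality and the
standard telescoping argument. The same reasoning covers arbitrary dual initialization and
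shared samples. Like the original theorem, our bounds contain variance terms that depend on
the trajectory, and the worst-case estimates we give for them are exponential in the range of
the scores. We do not address that dependence, or non-convex scores.

\appendix

\section{Proofs of Results in Section~\ref{sec:conv}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem}]
The function $K(x)=e^{-\nu_*}-x+x(\nu_*+\log x)$ has the increasing derivative
$K'(x)=\nu_*+\log x=\log(xm)-\Delta$. By convexity and \eqref{eq:q},
\begin{equation}\label{eq:tangent}
\frac{K(q)-K(p)}{a}\le\frac{q-p}{a}\,K'(q)=(1-qZ)\log(qm)+(qZ-1)\Delta .
\end{equation}
Applying $\log x\le x-1$ to $x=qm$ and to $x=1/(qm)$ gives
\begin{equation}\label{eq:log}
(1-qZ)\log(qm)=\log(qm)+qZ\log\frac1{qm}\le q(m-Z)+\frac Zm-1 .
\end{equation}
Let $\gamma:=\E[q(m-Z)]$. The right side of \eqref{eq:log} has mean $\gamma$, and
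$\E[qZ]=m\,\E[q]-\gamma$. So the right side of \eqref{eq:tangent} has mean at most
$(m\,\E[q]-1)\Delta+(1-\Delta)\gamma$. Since $m-Z$ has mean zero, we may subtract a constant
from $q$ in the definition of $\gamma$:
\begin{equation}\label{eq:cov}
\gamma=\E\Big[\Big(\frac{p+a}{1+aZ}-\frac{p+a}{1+am}\Big)(m-Z)\Big]
=\E\Big[\frac{a(p+a)(m-Z)^2}{(1+aZ)(1+am)}\Big].
\end{equation}
Thus $0\le\gamma\le a(p+a)\Var(Z)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $a=\alpha/\sqrt T$ and
$\Psi_t=\frac1{2\eta}\|\w_t-\w_*\|_2^2+\frac1B D_\varphi(\bnu_*,\bnu_{t-1})$. Fix $t$ and write
\[
p_i=e^{-\nu_{i,t-1}},\quad q_i=e^{-\nu_{i,t}},\quad m_i=e^{f_i(\w_t)},\quad
v_i=\Var_\zeta\big(e^{s_i(\w_t;\zeta)}\big),\quad \Delta_i=f_i(\w_t)-f_i(\w_*),
\]
and $K_i(x)=D_\varphi(\nu_{i,*},-\log x)$. The projection is nonexpansive, $\|\cdot\|_2^2$ is
convex, and only the sampled dual coordinates move. Therefore
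\begin{equation}\label{eq:step}
\frac{\Psi_{t+1}-\Psi_t}{a}\le\frac1B\sum_{i\in\B_t}\Big(R_i+\frac{\eta a}{2}\|\g_{i,t}\|_2^2\Big),
\qquad R_i:=\frac{K_i(q_i)-K_i(p_i)}{a}+\g_{i,t}^\top(\w_*-\w_t).
\end{equation}

Let $\E_t$ denote expectation given $\B_t$ and all earlier iterations, and fix $i\in\B_t$. Let
$Q$ be the probability measure with density $e^{s_i(\w_t;\zeta)}/m_i$ with respect to $\PP_i$.
Convexity of $s_i$ and Jensen's inequality give the usual gradient inequality for $f_i$:
\[
\E_Q[\nabla s_i(\w_t;\zeta)]^\top(\w_*-\w_t)
\le\E_Q[s_i(\w_*;\zeta)-s_i(\w_t;\zeta)]
\le\log\E_Q\,e^{s_i(\w_*;\zeta)-s_i(\w_t;\zeta)}=-\Delta_i .
\]
The two samples are independent, so
$\E_t[\g_{i,t}]=m_i\,\E_t[q_i]\,\E_Q[\nabla s_i(\w_t;\zeta)]$. The second term of $R_i$ thus has
conditional mean at most $-m_i\,\E_t[q_i]\,\Delta_i$. For the first term we use
Lemma~\ref{lem}, with $p_i+a\le(1+\rho)p_i$ and $-\Delta_i\le c_1-c_0$. The terms containing
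$\E_t[q_i]$ cancel:
\begin{equation}\label{eq:R}
\E_t[R_i]\le(m_i\,\E_t[q_i]-1)\Delta_i+aCp_iv_i-m_i\,\E_t[q_i]\,\Delta_i=-\Delta_i+aCp_iv_i .
\end{equation}

The quantities $\Delta_i,p_i,v_i$ are determined before the uniform batch $\B_t$ is drawn.
Taking expectations in \eqref{eq:step} therefore yields
\[
\E\big[\Fc(\w_t)-\Fc(\w_*)\big]\le\frac{\E\Psi_t-\E\Psi_{t+1}}{a}
+a\Big(\frac\eta2\sigma_t^2+C\delta_t^2\Big).
\]
Average over $t=1,\dots,T$. Since $\Psi_{T+1}\ge0$ and $\Fc$ is convex (by H\"older's
inequality), we obtain $\E[\Fc(\bar\w_T)-\Fc(\w_*)]\le\Psi_1/(aT)+aV$. This is \eqref{eq:bound}.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:refine}}\label{app:refine}

\begin{proof}[Proof of Corollary~\ref{cor}]
In deriving \eqref{eq:R}, use $-\Delta_i\le H$ in place of $-\Delta_i\le c_1-c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
The independence of $\zeta_{i,t}$ and $\zeta'_{i,t}$ was used only to derive \eqref{eq:R}. It
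suffices to prove $\E_t[R_i]\le-\Delta_i+a(1+\rho)p_iv_i$ for $i\in\B_t$. Let
$Z=e^{s_i(\w_t;\zeta_{i,t})}$ and $Z_*=e^{s_i(\w_*;\zeta_{i,t})}$. Convexity of $s_i$ gives
$\g_{i,t}^\top(\w_*-\w_t)\le q_iZ\log(Z_*/Z)$. Add this to \eqref{eq:tangent} and again use
$\log x\le x-1$ twice:
\[
R_i\le-\Delta_i+\log(q_im_i)+q_iZ\log\frac{Z_*e^{-\nu_{i,*}}}{q_iZ}
\le-\Delta_i+q_i(m_i-Z)+\big(Z_*e^{-\nu_{i,*}}-1\big).
\]
The last bracket has conditional mean zero, because $\nu_{i,*}=f_i(\w_*)$. By \eqref{eq:cov},
$\E_t[q_i(m_i-Z)]\le a(p_i+a)v_i\le a(1+\rho)p_iv_i$.
\end{proof}

\section{Details of the Variance Term $\sigma_t^2$}\label{app:var}

This appendix concerns how the original statement should be read, and none of the proofs above
uses it. \citet{wei2026} print the primal variance term as
\[
\hat\sigma_t^2=\frac1n\sum_{i=1}^n e^{-2\nu_{i,t}}\,
\E_\zeta\big\|e^{s_i(\w_t;\zeta)}\nabla s_i(\w_t;\zeta)\big\|_2^2 .
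\]
The proof of their Lemma~3.4 equates this with the expected average over the batch, which is
how \eqref{eq:var} defines $\sigma_t^2$. The two agree in expectation when $\nu_{i,t}$ is read as
the value $\bar\nu_{i,t}$ that coordinate $i$ would take if it were sampled, that is, as their
virtual iterate. For $B=n$ there is no distinction.

For $B<n$, one could instead insert the unchanged values of the unsampled coordinates into
$\hat\sigma_t^2$. By \eqref{eq:q} and the step size condition,
$e^{-\bar\nu_{i,t}}\le(1+\rho)e^{-\nu_{i,t}}$ for every $i$. So Theorem~\ref{thm} also holds with
$(1+\rho)^2\,\E\hat\sigma_t^2$ in place of $\sigma_t^2$. Under this second reading the bound is false
without some extra factor, as the following example shows.

Let $n\ge8$ be even, $\W=[-1,1]$, and $s_i(w;\zeta)=(w-b_i)^2/2$, where half of the $b_i$ equal
$1$ and half equal $-1$. Then $\Fc(w)=(w^2+1)/2$, $w_*=0$ and $\delta_t^2=0$. Take
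\[
B=1,\quad T=2,\quad w_1=0,\quad c_0=0,\quad \nu_{i,0}=c_1=\log n,\quad
\alpha_t=n^2,\quad \eta=n^{-2},\quad \rho=2n^3 .
\]
Every $e^{-\nu_{i,t}}$ lies in $[1/n,1]$, so the step size condition holds. By \eqref{eq:q},
$|w_2|=\sqrt e\,(n^{-1}+n^2)/(1+\sqrt e\,n^2)\to1$ as $n\to\infty$. Hence the left side of
\eqref{eq:bound} tends to $1/8$. On the right side, the first term is zero, and the second is at
most $1/(2n)$ because $D_\varphi(\bnu_*,\bnu_0)\le n$. Under the second reading, the third term is
$(\hat\sigma_1^2+\hat\sigma_2^2)/4$. This is $O(1/n)$, since at most two of the weights
$e^{-\nu_{i,t}}$ differ from $1/n$. The right side would therefore tend to zero. Thus
\eqref{eq:var} is the reading under which the original constants are valid.

\end{document}
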